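\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\title{Label-Free Value Iteration over the\\ Deep Modes of a Path Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime Global Tensor Motion Planning extracts diverse paths by searching over a homotopy label, which cannot be computed in general. We give a planner that needs no label and reads only the edge costs of one sampled graph, in any dimension. It assumes a length cost, dense samples, a local planner that is near-optimal up to range $\ell$, and cost barriers of at most $\theta$ at that scale. Given a budget $L$ and a tolerance $\eta\le\ell$, it returns a batch such that every path of cost at most $L-\Delta$ deforms into a member while exceeding its own cost by at most a slack $\Delta$. Any two members are separated by a barrier above $\eta$, and barriers below level $L-\Delta$ are computed to within $\Delta$. The time is polynomial in the graph size, in $L/\ell$, and in the largest number $R$ of cost basins deeper than $\eta$ between two points of the informed set. One policy is nearly linear in $R$. A second is nearly quadratic and has $\Delta=\theta+O(\eta\log(L/\ell))$. Two lower bounds explain the parameter. In $\mathbb R^5$, any deterministic planner that covers $K$ homotopy classes with near-shortest paths must sometimes return $2^{\Omega(K)}$ paths. Unless $\mathrm P=\mathrm{NP}$, $R$ cannot be replaced by the start-to-goal count alone.
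\end{abstract}

\section{Introduction}

A robot that must choose among routes needs a short list that omits no real alternative and repeats none. Homotopy classes are one notion of an alternative. Basins of the path cost, or \emph{modes}, are a finer one: routes on opposite sides of a box floating in $\mathbb R^3$ are homotopic, yet a local optimizer cannot turn one into the other.

Coumar, Le, and Kingston~\cite{coumar} show that the layered graph of Global Tensor Motion Planning (GTMP)~\cite{le} contains, with high probability, a path in every clear homotopy class of bounded length. To extract those paths, their value iteration assumes a label that composes along paths and identifies classes. They demonstrate coverage in the plane and leave manipulators to future work. The obstacle is fundamental, since comparing such labels solves the word problem of the fundamental group, which is undecidable.

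We replace the label by a structure that value iteration builds for itself. Each entry of the value tensor holds a few paths, together with the cost levels at which they deform into one another. Under a local resolution assumption, with dense samples and a near-optimal local planner, this recovers every deep mode within the budget and the barriers between modes, up to a stated slack (Theorem~\ref{thm:main}). Given the graph, the work is polynomial in the number of deep modes between points of the informed set, however many shallow local minima there are. In nonpositively curved spaces the result is an exact homotopy label (Corollary~\ref{cor:npc}).

The difficulty is that shallow modes must be discarded early, or they multiply exponentially. Simply deleting them can remove passages between other modes and create false barriers. Our key step is to prune only by \emph{identifying} paths, and to propagate each identification to one-edge extensions. Errors then have one sign: a computed barrier never exceeds the barrier in the graph. Every surviving path therefore certifies a separate mode of the continuous problem, which bounds the size of every table.

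We also prove that two smaller parameters do not suffice. The number of homotopy classes does not polynomially bound the batch of any deterministic planner (Theorem~\ref{thm:classes}). Unless $\mathrm P=\mathrm{NP}$, the number of start-to-goal modes does not polynomially bound the time (Theorem~\ref{thm:np}). The paper is theoretical and reports no experiments.

\section{Related Work}

Search over the h-signature~\cite{blk} finds optimal paths in distinct classes, and pruning makes $k$-best search efficient in the plane~\cite{yang}. Higher-dimensional invariants need explicit obstacle models~\cite{bg}. Persistent homology classifies trajectories from samples~\cite{pokorny}. None of these separates modes within one class.

Deformation roadmaps~\cite{jaillet}, CTopPRM~\cite{ctop}, and multimodal optimization~\cite{osa} seek such modes directly. Closest in aim are Orthey, Pokorny, and Toussaint~\cite{orthey}, who prove asymptotic convergence to the modes with wide basins of attraction, and Sahin and Bhattacharya~\cite{sahin}, who separate search branches by comparing path neighborhoods. We know of no earlier planner with finite-sample guarantees of completeness and non-redundancy and a running time polynomial in a mode count.

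The least level at which two curves deform into each other is their homotopy height. Its algorithmic study concerns disks and surfaces~\cite{harpeled,chambers}. A discrete analogue, rerouting a path in a layered graph, is PSPACE-complete~\cite{bonsma}. Nabutovsky~\cite{nabutovsky} used the complexity of the word problem to force local minima of length, and so linked few minima to easy computation.

Closest in technique are the contracted solution graphs of Bonsma and Paulusma~\cite{bp}, which carry exact connectivity information through a dynamic program and can grow exponentially. We combine that idea with persistence simplification~\cite{elz}. Our size bound reflects the fact that a quotient of a persistence module has shorter bars~\cite{bl}. Our discretization follows broken geodesics and discrete homotopies~\cite{milnor,plaut}, and our diagonal argument follows Chiodo's use of the recursion theorem~\cite{chiodo}.

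\section{Problem Definition}

Let $(X,d_X)$ be a compact geodesic metric space with start $q_0$ and goal $q_g$. The cost $c(f)$ of a path is its length, which we take to be finite. The main example is a closed free space in $\mathbb R^d$ with Euclidean or weighted length. Juxtaposition denotes concatenation.

For paths with the same endpoints, the \emph{height} is
\[
h(f,f')=\inf_{(f_s)}\ \sup_{s\in[0,1]}c(f_s),
\]
where $(f_s)$ ranges over endpoint-fixed homotopies from $f$ to $f'$. It is infinite for non-homotopic paths. It ignores monotone reparameterization and satisfies
\begin{align}
h(f,f'')&\le\max\{h(f,f'),h(f',f'')\},\label{eq:ultra}\\
h(AfB,Af'B)&\le c(A)+h(f,f')+c(B).\label{eq:context}
\end{align}

\subsection{Deep Modes}

Fix a budget $L\ge d_X(q_0,q_g)$, a range $\ell$, and a tolerance $\eta$, with $0<\eta\le\ell\le L/10$. Two paths are \emph{$\eta$-separated} if
\[
h(f,f')>\max\{c(f),c(f')\}+\eta .
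\]
By analogy with the informed set~\cite{gammell}, a path $f$ from $u$ to $v$ is \emph{informed} if $d_X(q_0,u)+c(f)+d_X(v,q_g)\le L$. Let $R_{uv}$ be the largest size of a pairwise $\eta$-separated family of informed paths from $u$ to $v$. This is our count of modes deeper than $\eta$. Put
\[
R_0=R_{q_0q_g},\qquad R=\sup_{u,v\in X}R_{uv}.
\]
These numbers belong to the continuous problem and do not depend on any samples. The planner need not know them.

\subsection{Sampled Graph}

Let $V\subset X$ consist of $N$ points, including $q_0$ and $q_g$. Call a black-box local planner on each ordered pair of distinct points. Each returned path of cost at most $\ell$ is an edge of a graph $G$, whose shortest-path distance is $d_G$. A \emph{chain} is a walk in $G$, possibly empty, and also denotes its concatenated path. This is the GTMP graph with the same samples in every layer.

A \emph{move} replaces a subchain of cost at most $3\ell$ by another with the same endpoints and cost at most $3\ell$. The \emph{graph height} $g(P,Q)$ is the least $t$ such that moves transform $P$ into $Q$ through chains of cost at most $t$, or $\infty$ if there is none.

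\section{Method}

Ordinary value iteration alternates addition and minimization. We replace them by \emph{composition} and \emph{pruning} of summaries.

\subsection{Summaries}

A \emph{summary} has a source set $U$, equal to $\{q_0\}$ or $V$, a \emph{reach} $\alpha$, and a \emph{budget} $\Lambda\le L$. Its \emph{domain} consists of the chains from $u\in U$ to $v\in V$ whose cost is at most the \emph{cap}
\[
\min\{\alpha,\ \Lambda-d_G(q_0,u)-d_G(v,q_g)\}.
\]
The summary consists of:
\begin{itemize}
\item a set of domain chains, called \emph{representatives};
\item a map $\rho$ from the domain to the representatives, which preserves endpoints and fixes each representative;
\item undirected \emph{links} $(x,y,t)$ between representatives with the same endpoints, with weight $t$ between $\max\{c(x),c(y)\}$ and the cap.
\end{itemize}
Write $x\sim_t y$ if $c(x),c(y)\le t$ and zero or more links of weight at most $t$ join $x$ to $y$. The map $\rho$ is evaluated recursively and is never tabulated.

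The \emph{base summary} has sources $V$, reach $10\ell$, budget $L$, and no links. It maps each domain chain to a fixed shortest chain with the same endpoints.

\subsection{Composition}

Let $\cS_1$ have sources $U$, reach $\alpha\ge10\ell$, and budget $\Lambda$. Let $\cS_2$ have sources $V$, reach $\beta\ge10\ell$, and budget at least $\Lambda$. Their composition has sources $U$, reach $\alpha+\beta-3\ell$, and budget $\Lambda$.

Its representatives are the concatenations $ab$ in its domain, where $a$ and $b$ are representatives of $\cS_1$ and $\cS_2$. Its links are the following, omitting those whose weight exceeds the cap.
\begin{itemize}
\item[(L1)] $(ab,a'b,t+c(b))$ for each link $(a,a',t)$ of $\cS_1$, and $(ab,ab',c(a)+t)$ for each link $(b,b',t)$ of $\cS_2$.
\item[(L2)] $(\rho_1(ae)\,b,\ a\,\rho_2(eb),\ c(aeb))$ for each edge $e$ with $ae$ in the domain of $\cS_1$ and $eb$ in that of $\cS_2$.
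\end{itemize}
The \emph{canonical split} $P=AB$ takes $A$ to be the longest prefix of cost at most $\alpha-\ell$. Set $\rho P=P$ if $P$ is a representative. Otherwise set $\rho P=\rho_1(A)\rho_2(B)$ for the canonical split.

\subsection{Pruning}

Pruning a summary with map $\rho^\circ$ lowers its reach by $2\ell$ and its budget by $2\eta$. Scan the old representatives that lie in the new domain by nondecreasing cost. If the current one, $x$, satisfies $x\sim_{c(x)+2\eta}y$ in the old summary for some $y$ already kept, put $\pi x=y$. Otherwise keep $x$ and put $\pi x=x$.

The kept chains are the new representatives, and $\rho=\pi\circ\rho^\circ$. The new links are:
\begin{itemize}
\item[(L3)] $(\pi x,\pi y,t)$ for each old link $(x,y,t)$ within the new cap.
\item[(L4)] $(\rho(xe),\ \rho(\pi(x)e),\ c(xe))$ for each old representative $x$ and edge $e$ with $xe$ in the new domain. If $U=V$, also add the mirror links for $ex$.
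\end{itemize}
Finally, retain only a minimum spanning forest of the links. This changes none of the relations $\sim_t$.

\subsection{Two Iteration Policies}

Let $M=\lceil L/(5\ell)\rceil$. \textbf{Sweep} appends the base summary in each of $k=M$ rounds. \textbf{Doubling} composes the current summary with itself in each of $k=\lceil\log_2M\rceil$ rounds. Algorithm~\ref{alg} gives both. It returns a batch $\cB$ and a forest on $\cB$. Let $H(x,y)$ be the least $t$ with $x\sim_t y$ in that forest, or $\infty$ if there is none.

\begin{algorithm}[t]
\caption{Label-free value iteration}\label{alg}
\DontPrintSemicolon
$\cS_0\gets$ base summary of $G$; \ $\cS\gets\cS_0$\;
\lIf{Sweep}{restrict $\cS$ to the source $q_0$}
\For{$j=1,\dots,k$}{
  \leIf{Sweep}{$\cS'\gets\cS_0$}{$\cS'\gets\cS$}
  $\cS\gets\texttt{prune}(\texttt{compose}(\cS,\cS'))$\;
}
\Return the start-to-goal representatives $\cB$ and their links\;
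\end{algorithm}

\section{Theoretical Analysis}

We first compare graph heights with true heights, then show that both operations preserve four invariants. Two assumptions are in force through Section~\ref{sec:main}.

\begin{assumption}[Local resolution]\label{as:local}
There is $\theta\ge0$ such that any two paths with the same endpoints and costs at most $10\ell$ satisfy $h(f,f')\le\max\{c(f),c(f')\}+\theta$.
\end{assumption}

For a fixed compact polyhedron or closed bounded Lipschitz domain, this holds for all small $\ell$ with $\theta=O(\ell)$: apply a Lipschitz neighborhood retraction to the straight-line homotopy. A weight bounded above and away from zero changes only the constants.

\begin{assumption}[Graph accuracy]\label{as:graph}
Let $r=\eta\ell/(100L)$. Every point of $X$ is within $r$ of $V$. For distinct $u,v\in V$ with $d_X(u,v)\le\ell$, the local planner returns a path of cost at most $d_X(u,v)+r$.
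\end{assumption}

This asks more of the local planner than~\cite{coumar} does. It is the guarantee that asymptotically optimal planners aim for~\cite{karaman}, needed only at short range.

For density, suppose that independent samples hit each ball of radius $s\le r$ with probability at least $as^d$. A maximal $r/2$-separated set has at most $(4/r)^d/a$ points. By a union bound over the $r/2$-balls around them,
\[
a^{-1}(2/r)^d\ln\big((4/r)^d/(a\delta)\big)
\]
samples are $r$-dense with probability at least $1-\delta$. This count is polynomial in $1/r$ for fixed $d$, and exponential in $d$.

\begin{lemma}[Discretization]\label{lem:disc}
(a) For every path $f$ between vertices with $c(f)\le L$, some chain $W$ has $c(W)\le c(f)+\eta$ and $h(f,W)\le c(f)+\theta+\eta$.

(b) If chains $P,Q$ have $h(P,Q)\le L+\eta$, then $g(P,Q)\le h(P,Q)+\eta$.
\end{lemma}

\begin{proof}
Note that $r\le\ell/1000$. An edge from a vertex to itself means the empty chain.

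(a) Cut $f$ into $m\le3L/\ell$ pieces of cost at most $\ell/2$. At each interior cut, continuously grow a spur to a vertex within $r$ and back. The new pieces join vertices and cost at most $2r$ more. Replace them one at a time by edges, each adding at most $r$. The total increase is at most $3rm\le\eta$. By Assumption~\ref{as:local} and~\eqref{eq:context}, each replacement has height at most $c(f)+\eta+\theta$.

(b) Take a homotopy $(f_s)$ from $P$ to $Q$ with costs at most $\lambda=h(P,Q)+0.3\eta$, and put $m=7L/\ell$. A \emph{trace} of $f_s$ is obtained by cutting it into at most $2m$ pieces of diameter less than $\ell/2$ and choosing a vertex within $2r$ of each cut, keeping the two endpoints. Consecutive vertices are joined by an edge that costs at most $5r$ more than the piece. A trace is thus a chain of cost at most $\lambda+10mr=h(P,Q)+\eta$.

Call a trace \emph{short} if it has at most $m$ pieces. Adding or removing a cut, or changing one vertex, is a move. Hence any two short traces of $f_s$ are connected through traces, by way of their common refinement.

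Each $f_s$ has a short trace with vertices within $r$ of the cuts. By uniform continuity it remains a trace of $f_{s'}$ for all $s'$ near $s$. Since $[0,1]$ is connected, the short traces of $P$ are connected through traces to those of $Q$.

It remains to connect $P$, and likewise $Q$, to a short trace of itself. Group its edges into blocks of cost at most $2\ell$, all but the last costing at least $\ell$. Cut each block into five pieces of equal cost. This gives at most $5(\lambda/\ell+1)\le m$ pieces. Replace the blocks one at a time by their traces, each of cost at most $2\ell+25r\le3\ell$. These are moves, and the total cost stays at most $\lambda+5mr$.
\end{proof}

\subsection{Invariants of Composition and Pruning}

A summary has \emph{error} $\varepsilon$ if the following hold on its domain.
\begin{itemize}
\item[(S1)] $c(\rho P)\le c(P)$ and $h(P,\rho P)\le c(P)+\varepsilon$.
\item[(S2)] Every link $(x,y,t)$ has $h(x,y)\le t+\varepsilon$.
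\item[(S3)] If $P,Q$ differ by a move, then $\rho P\sim_t\rho Q$ for $t=\max\{c(P),c(Q)\}$.
\item[(S4)] If $e$ is an edge and $Pe$ is in the domain, then $\rho(Pe)\sim_{c(Pe)}\rho(\rho(P)e)$. If $U=V$, the mirror statement holds for $eP$.
\end{itemize}
Conditions (S3) and (S4) contain no error term. This is the one-sidedness that keeps the tables small. The base summary has error $\theta$: (S1) is Assumption~\ref{as:local}, and the other conditions are immediate.

\begin{lemma}[Composition adds no error]\label{lem:comp}
If $\cS_1$ and $\cS_2$ have error $\varepsilon$, so does their composition.
\end{lemma}

\begin{proof}
Let $P$ be in the new domain. Call a split $P=AB$ \emph{admissible} if $c(A)\le\alpha$ and $c(B)\le\beta$. By the triangle inequality for $d_G$, the parts then lie in the domains of $\cS_1$ and $\cS_2$. In the canonical split, either $B$ is empty or $c(A)>\alpha-2\ell$. That split therefore has
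\begin{equation}\label{eq:room}
c(A)\le\alpha-\ell,\qquad c(B)\le\beta-\ell .
\end{equation}
A representative $ab$ has the admissible split $(a,b)$. So in all cases $\rho P=\rho_1(A)\rho_2(B)$ for some admissible split.

\emph{(S1) and (S2).} Deform $A$ to $\rho_1A$, and afterwards $B$ to $\rho_2B$. The first step ends at no greater cost, so by~\eqref{eq:context} both have height at most $c(P)+\varepsilon$. Links (L1) satisfy (S2) by~\eqref{eq:context}. Both ends of a link (L2) have height at most $c(aeb)+\varepsilon$ to $aeb$, so~\eqref{eq:ultra} applies.

\emph{Independence of the split.} We claim that every admissible split satisfies
\begin{equation}\label{eq:split}
\rho_1(A)\rho_2(B)\sim_{c(P)}\rho P .
\end{equation}
Admissible cut positions are consecutive, so it suffices to compare admissible splits $(Ae,B)$ and $(A,eB)$. With $a=\rho_1A$ and $b=\rho_2B$, we have, at level $c(P)$,
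\[
\rho_1(Ae)\,b\sim\rho_1(ae)\,b\sim a\,\rho_2(eb)\sim a\,\rho_2(eB).
\]
The outer steps use (L1) with (S4) for $\cS_1$ and its mirror for $\cS_2$. The middle step is a link (L2). None of these links was omitted, since $c(P)$ is within the cap.

\emph{(S3).} Let $P,Q$ differ by a move, with $c(P)\ge c(Q)$. Regard the changed subchain of $P$ as one edge, of cost at most $3\ell$, and cut after the longest prefix of cost at most $\alpha$. Either the suffix is empty or the prefix costs more than $\alpha-3\ell$, so the suffix costs at most $\beta$. This cut is admissible for both chains, and the move lies on one side of it. Apply (S3) on that side, then (L1) and~\eqref{eq:split}.

\emph{(S4).} This is trivial if $P$ is a representative. Otherwise let $AB$ be its canonical split, with $a=\rho_1A$ and $b=\rho_2B$. By~\eqref{eq:room}, the splits $(A,Be)$ and $(a,be)$ are admissible. At level $c(Pe)$,
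\[
\rho(Pe)\sim a\,\rho_2(Be)\sim a\,\rho_2(be)\sim\rho(abe).
\]
The outer steps use~\eqref{eq:split} and $\rho_1a=a$. The middle step uses (S4) for $\cS_2$ and (L1). When $U=V$ the mirror case is symmetric.
\end{proof}

\begin{lemma}[Pruning leaves only true modes]\label{lem:prune}
Pruning a summary of error $\varepsilon$ gives one of error $\varepsilon+2\eta$. Its representatives from $u$ to $v$ are pairwise $\eta$-separated and number at most $R_{uv}$.
\end{lemma}

\begin{proof}
Put $\varepsilon'=\varepsilon+2\eta$. The old (S2) and~\eqref{eq:ultra} give
\begin{equation}\label{eq:pi}
c(\pi x)\le c(x),\qquad h(x,\pi x)\le c(x)+\varepsilon'.
\end{equation}
With~\eqref{eq:ultra}, this proves (S1), and (S2) for links (L3). For a link (L4), consider the sequence $\rho(xe)$, $xe$, $\pi(x)e$, $\rho(\pi(x)e)$. By the new (S1), \eqref{eq:pi}, and~\eqref{eq:context}, consecutive terms have height at most $c(xe)+\varepsilon'$. So (S2) holds.

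By (L3), an old relation $x\sim_ty$ with $t$ within the new cap implies $\pi x\sim_t\pi y$. This transfers (S3). For (S4), put $x=\rho^\circ P$. At level $c(Pe)$, the transferred old (S4) and a link (L4) give
\[
\rho(Pe)\sim\rho(xe)\sim\rho(\pi(x)e)=\rho(\rho(P)e).
\]
The mirror case is the same.

Suppose $y$ was kept before $x$, both are kept, and $h(x,y)\le c(x)+\eta$. Lemma~\ref{lem:disc}(b) gives $g(x,y)\le c(x)+2\eta$. Pruning lowers each cap by at least $2\eta$, so the corresponding moves stay in the old domain. The old (S3) gives $x\sim_{c(x)+2\eta}y$, and $x$ would not have been kept. The representatives are therefore $\eta$-separated. They are informed because $d_X\le d_G$ and $\Lambda\le L$.
\end{proof}

\subsection{Recovering the Deep Modes}\label{sec:main}

\begin{theorem}[Label-free planning]\label{thm:main}
Under Assumptions~\ref{as:local} and~\ref{as:graph}, run Algorithm~\ref{alg} and put $\Delta=\theta+2(k+1)\eta$, where $k=M$ for Sweep and $k=\lceil\log_2M\rceil$ for Doubling.
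\begin{enumerate}
\item[(i)] Every start-to-goal path $f$ with $c(f)\le L-\Delta$ has a label $\kappa(f)\in\cB$ with
\[
c(\kappa(f))\le c(f)+\eta,\qquad h(f,\kappa(f))\le c(f)+\Delta .
\]
\item[(ii)] The members of $\cB$ cost at most $L$ and are pairwise $\eta$-separated. Hence $|\cB|\le R_0$.
\item[(iii)] For $f,f'$ as in (i), let
\[
\hat h=\max\{c(f),c(f'),H(\kappa(f),\kappa(f'))\}.
\]
Then $h(f,f')\le\hat h+\Delta$. If $h(f,f')\le L-\Delta$, then also $\hat h\le h(f,f')+\Delta$.
\item[(iv)] Beyond at most $N^2$ local planner calls, Sweep takes $R\log(2R)\,\mathrm{poly}(M,N)$ operations and Doubling takes $R^2\log(2R)\,\mathrm{poly}(M,N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
One round turns reaches $\alpha,\beta$ into $\alpha+\beta-5\ell$. The final reach is $5\ell(k+2)$ for Sweep and $5\ell(2^k+1)$ for Doubling, and both are at least $L$. By Lemmas~\ref{lem:comp} and~\ref{lem:prune}, the final error is $\theta+2k\eta$. The final domain contains every start-to-goal chain of cost at most $L-2k\eta$.

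For (i), take the chain $W$ of Lemma~\ref{lem:disc}(a). It is in the domain. Set $\kappa(f)=\rho W$ and apply (S1) and~\eqref{eq:ultra}. Part (ii) is Lemma~\ref{lem:prune}.

The first bound in (iii) follows from (i), (S2), and~\eqref{eq:ultra}. For the second, the chains of $f$ and $f'$ satisfy $h(W,W')\le h(f,f')+\theta+\eta$. Lemma~\ref{lem:disc}(b) then gives
\[
g(W,W')\le h(f,f')+\theta+2\eta\le L-2k\eta .
\]
These moves stay in the domain, so (S3) yields $H(\rho W,\rho W')\le g(W,W')$.

For (iv), each endpoint pair enters a round with at most $R$ representatives and a forest on them. A round thus creates $O(N^3R)$ representatives and links for Sweep, and $O(N^4R^2)$ for Doubling. Each link needs $O(1)$ evaluations of a map $\rho$. A representative is a concatenation of $O(M)$ shortest chains, so it has $O(MN)$ edges. With earlier rounds stored, an evaluation makes $O(M)$ recursive calls, each involving a split and dictionary lookups. The pruning scan is one union--find pass over the sorted links, because its threshold $c(x)+2\eta$ never decreases.
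\end{proof}

By (i), $\cB$ contains a path within $\eta$ of optimal in every homotopy class whose optimal cost is at most $L-\Delta$. By (i) and~\eqref{eq:ultra}, $\Delta$-separated paths receive different labels, even when they are homotopic.

The batch is also small in a precise sense. Suppose another batch offers, for every $f$ of cost at most $L$, a member $b$ with $h(f,b)\le c(f)+\eta$. By~\eqref{eq:ultra}, no member serves two $\eta$-separated paths. That batch therefore has at least $R_0\ge|\cB|$ members.

\begin{corollary}[Exact homotopy labels]\label{cor:npc}
Suppose in addition that no two homotopic paths are $\eta$-separated, as is the case when $X$ is locally $\mathrm{CAT}(0)$. Then $R$ equals the number $K$ of start-to-goal classes that contain a path of cost at most $L$. For paths of cost at most $L-\Delta$, $\kappa(f)=\kappa(f')$ if and only if $f\simeq f'$.
\end{corollary}

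\begin{proof}
Here separated means non-homotopic. Attaching fixed shortest paths from $q_0$ and to $q_g$ is injective on classes, so $R=R_0=K$. By (i), $f\simeq\kappa(f)$, and by (ii), no two members of $\cB$ are homotopic. If $X$ is locally $\mathrm{CAT}(0)$, its universal cover is $\mathrm{CAT}(0)$~\cite[II.4.1]{bh}. Straightening a growing prefix there deforms any path to the geodesic of its class without exceeding its cost.
\end{proof}

\subsection{Lower Bounds}

In general, neither $K$ nor $R_0$ can take the place of $R$. Both proofs use the graph $D$ formed by the boundaries of the squares $[i-1,i]^2$, $1\le i\le n$. Its shortest paths from $(0,0)$ to $(n,n)$ have length $2n$ and choose the upper or lower side of each square.

\begin{theorem}[Few classes can force a large batch]\label{thm:classes}
Consider a deterministic algorithm whose input is a compact rational polyhedron in $\mathbb R^5$, two of its points, and a number $L$. Suppose it always halts with a list of rational polygonal paths, and that every class containing a path of length at most $L$ contains a listed path of length at most $3L/2$. Then for every $K\ge2$ there is an input with exactly $K$ such classes on which it lists at least $\exp((K-1)/8)$ paths.
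\end{theorem}

\begin{proof}
Let $n=K-1$. Define a group $\Gamma$ with generators $t_p$ and $g_{p,i}$, for each program $p$ and $1\le i\le n$. Impose $g_{p,i}=t_p^{\sigma_i}$ whenever $p$ halts with output $\sigma\in\{\pm1\}^n$. The relations are computably enumerable, and $\Gamma$ is free with each $t_p$ in a basis. A countable group with a computably enumerable presentation embeds in a finitely presented group, with computable words for its generators~\cite{hnn,higman}. Fix such an embedding $\Gamma\le\Gamma'$.

Let $z_i$ be the loop around square $i$ of $D$, based at $(0,0)$ along the lower sides. Wedge $D$ with the presentation complex of $\Gamma'$, and attach $n$ disks that impose $z_i=g_{p,i}$. The resulting 2-complex $Z_p$ has fundamental group $\Gamma'$. Triangulate it with $D$ as a full subcomplex. Embed it in $\mathbb R^5$ by placing $D$ at height $x_3=4n$ and the other vertices in general position above that height. Let $X_p=(D\times[0,4n])\cup Z_p$, with the ends of $D\times\{0\}$ as start and goal, and let $L=2n$. This input is computable from $p$.

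A path of length at most $3n$ stays in the wall $D\times[0,4n]$. Suppose its projection to $D$ crosses the upper side of square $i$ a net $m_i$ times, and hence the lower side $1-m_i$ times. Put $w_i=2m_i-1$. The length of the path is at least $2\|w\|_1$. If $p$ outputs $\sigma$, the class of the path relative to the all-lower path is $t_p^{\sum_i\sigma_im_i}$. Two such paths are then homotopic exactly when their values $\langle\sigma,w\rangle$ agree. Paths of length at most $L$ realize exactly the vectors $w\in\{\pm1\}^n$, so they form $n+1=K$ classes.

By Kleene's recursion theorem, some program $p$ acts as follows. It runs the algorithm on $X_p$ and collects those vectors $w$ of listed paths in the wall that have $\|w\|_1\le3n/2$. It outputs a $\sigma$ with $\langle\sigma,w\rangle\ne n$ for all collected $w$ if one exists, and the all-ones vector otherwise. In the first case the list fails for the class of $w=\sigma$, which is impossible. So every $\sigma$ has a collected $w$ with $\langle\sigma,w\rangle=n$.

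The entries of $w$ are odd, so this equation implies
\[
\langle\sigma,\operatorname{sgn}w\rangle\ge n-(\|w\|_1-n)\ge n/2 .
\]
By Hoeffding's inequality, one $w$ serves at most a fraction $\exp(-n/8)$ of all $\sigma$. The list has at least $\exp(n/8)$ members.
\end{proof}

\begin{theorem}[Intermediate endpoints matter]\label{thm:np}
Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm achieves parts (i) and (ii) of Theorem~\ref{thm:main}, under the same assumptions, in time polynomial in $M$, $R_0$, and the size of $G$.
\end{theorem}

\begin{proof}
Take a 3-CNF formula in $n$ variables with no tautological clause. Attach a tail of length $2n$ to each end of $D$ to get $D^+$, and fill the squares to get $\bar D$. Assignments correspond to shortest end-to-end paths of $D^+$. Let $D_j\subset D^+$ be the union of those that falsify clause $j$. An assignment path lies in $D_j$ exactly when it falsifies that clause.

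Let $\Theta$ consist of two poles $o,o'$, joined by one arc $I_j$ of length $T=20n$ for each clause. With product metrics on the cells, form
\[
Y=(D^+\times\{o\})\cup\bigcup_j(D_j\times I_j)\cup(\bar D\times\{o'\}).
\]
Call the first and last terms the \emph{bottom} and the \emph{top}. Each end of $Y$ is a copy of $\Theta$. Cone it off with one flat sector of radius $T$ and angle $1$ per arc. This gives $X$, with apices $q_0$ and $q_g$. Put $L=2T+6n+1$.

An assignment $x$ gives a path $f_x$ of cost $L-1$ through the bottom, extended radially to the apices. The geodesic of $\bar D$ similarly gives a cheaper path $f^*$ through the top.

\emph{If the formula is unsatisfiable, then $R_0=1$.} Let $c(f)\le L$. Define the \emph{core} of $f$ to run from its first visit to the inner end of the first tail to its last visit to the inner end of the second. The other two parts each cost at least $T+2n$. So the core costs at most $2n+1$ and stays in $Y$. Straighten the other parts, growing from the apices, into paths with constant $\Theta$-coordinate.

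The $\Theta$-coordinate of the core has length less than $T$, so its image is a tree containing at most one pole. Contract it linearly to that pole, or to any of its points if it has none, and let the straight parts follow. The core now lies in one fiber. If that fiber is the bottom, pull the core tight. Its length is then even and at most $2n+1$, so it is an assignment path and lies in some $D_j$. In every case we can now slide to the top and straighten to $f^*$. No step exceeds $c(f)$. Thus $h(f,f^*)=c(f)$, and~\eqref{eq:ultra} gives $R_0=1$.

\emph{If $x$ satisfies the formula, then $h(f_x,f^*)\ge L$.} Suppose a homotopy $(f_s)$ from $f_x$ to $f^*$ has costs at most $L$. The bottom and top are at least $T/2$ apart, and both are at least $T$ from each apex. So no $f_s$ meets both. The complement of the top projects continuously to $D^+$, with the cones collapsed to the tips of the tails. Let $J$ be the set of $s$ for which $f_s$ avoids the top and projects to a path homotopic to $x$. Then $J$ is open, $0\in J$, and $1\notin J$.

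For $s\in J$, the path $f_s$ meets the bottom. Otherwise it crosses $Y$ over a single open arc $I_j$ at cost at least $6n$, and the remaining budget lets no other part reach the squares. Its projection then lies in $D_j$. But a path homotopic to $x$ in a graph covers $x$, and $x\not\subset D_j$.

A limit of such paths also meets the bottom, so it avoids the top and has the same projected class. Hence $J$ is closed, contradicting the connectedness of $[0,1]$.

\emph{The reduction.} Up to an absolute bi-Lipschitz constant, $X$ is a complex of polynomially many unit squares and equilateral triangles. For small $\ell$, paths of cost at most $10\ell$ from a common point lie in the star of a point at distance $O(\ell)$ and shrink toward it. So Assumption~\ref{as:local} holds with $\theta=O(\ell)$. Choose a constant $\ell$ with $\theta\le1/4$, and an inverse-polynomial $\eta$ with $\Delta\le1/2$. Fine grids on the cells give a graph satisfying Assumption~\ref{as:graph} in polynomial time. Short detours make its edge costs rational.

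Run the supposed algorithm for the time it is allowed when $R_0=1$. If the formula is unsatisfiable, it halts with one path. If it is satisfiable, one path cannot serve both $f_x$ and $f^*$, since (i) would give $h(f_x,f^*)\le L-1/2$. This decides 3-SAT.
\end{proof}

\section{Conclusion}

Diverse planning does not require a homotopy label. Given local resolution and an accurate sampled graph, value iteration over summaries recovers the deep modes and their barriers up to the slack $\Delta$, in any dimension, in time polynomial in $M$, $N$, and $R$ (Theorem~\ref{thm:main}). The number of homotopy classes does not polynomially bound the batch (Theorem~\ref{thm:classes}), and unless $\mathrm P=\mathrm{NP}$ the start-to-goal mode count does not polynomially bound the time (Theorem~\ref{thm:np}).

The sample count remains exponential in the dimension, and $R$ can itself be exponential in the budget. We do not know whether the logarithmic factor in the slack of Doubling is necessary. Other open directions are asymmetric kinodynamic costs and a batched implementation for manipulators.

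\begin{thebibliography}{99}\footnotesize
\bibitem{coumar} S. Coumar, A. T. Le, and Z. Kingston, ``Anytime global tensor motion planning,'' arXiv:2608.25830, 2026.
\bibitem{le} A. T. Le \emph{et al.}, ``Global tensor motion planning,'' \emph{IEEE Robot. Autom. Lett.}, 2025.
\bibitem{blk} S. Bhattacharya, M. Likhachev, and V. Kumar, ``Topological constraints in search-based robot path planning,'' \emph{Auton. Robots}, vol. 33, 2012.
\bibitem{yang} T. Yang \emph{et al.}, ``Efficient search of the $k$ shortest non-homotopic paths by eliminating non-$k$-optimal topologies,'' arXiv:2207.13604, 2022.
\bibitem{bg} S. Bhattacharya and R. Ghrist, ``Path homotopy invariants and their application to optimal trajectory planning,'' \emph{Ann. Math. Artif. Intell.}, vol. 84, 2018.
\bibitem{pokorny} F. T. Pokorny, M. Hawasly, and S. Ramamoorthy, ``Topological trajectory classification with filtrations of simplicial complexes and persistent homology,'' \emph{Int. J. Robot. Res.}, vol. 35, 2016.
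\bibitem{jaillet} L. Jaillet and T. Sim\'eon, ``Path deformation roadmaps: Compact graphs with useful cycles for motion planning,'' \emph{Int. J. Robot. Res.}, vol. 27, 2008.
\bibitem{ctop} M. Novosad, R. P\v{e}ni\v{c}ka, and V. Von\'asek, ``CTopPRM: Clustering topological PRM for planning multiple distinct paths in 3D environments,'' arXiv:2305.13969, 2023.
\bibitem{osa} T. Osa, ``Multimodal trajectory optimization for motion planning,'' \emph{Int. J. Robot. Res.}, vol. 39, 2020.
\bibitem{orthey} A. Orthey, F. T. Pokorny, and M. Toussaint, ``Approximate topological optimization using multi-mode estimation for robot motion planning,'' arXiv:2107.02498, 2021.
\bibitem{sahin} A. Sahin and S. Bhattacharya, ``Topo-geometrically distinct path computation using neighborhood-augmented graph, and its application to path planning for a tethered robot in 3D,'' arXiv:2306.01203, 2023.
\bibitem{harpeled} S. Har-Peled, A. Nayyeri, M. Salavatipour, and A. Sidiropoulos, ``How to walk your dog in the mountains with no magic leash,'' arXiv:1401.7042, 2014.
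\bibitem{chambers} E. W. Chambers, A. de Mesmay, and T. Ophelders, ``On the complexity of optimal homotopies,'' arXiv:1711.00788, 2017.
\bibitem{bonsma} P. Bonsma, ``The complexity of rerouting shortest paths,'' \emph{Theor. Comput. Sci.}, vol. 510, 2013.
\bibitem{nabutovsky} A. Nabutovsky, ``Fundamental group and contractible closed geodesics,'' \emph{Comm. Pure Appl. Math.}, vol. 49, 1996.
\bibitem{bp} P. Bonsma and D. Paulusma, ``Using contracted solution graphs for solving reconfiguration problems,'' arXiv:1509.06357, 2015.
\bibitem{elz} H. Edelsbrunner, D. Letscher, and A. Zomorodian, ``Topological persistence and simplification,'' \emph{Discrete Comput. Geom.}, vol. 28, 2002.
\bibitem{bl} U. Bauer and M. Lesnick, ``Induced matchings and the algebraic stability of persistence barcodes,'' \emph{J. Comput. Geom.}, vol. 6, 2015.
\bibitem{milnor} J. Milnor, \emph{Morse Theory}. Princeton Univ. Press, 1963.
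\bibitem{plaut} C. Plaut and J. Wilkins, ``Discrete homotopies and the fundamental group,'' arXiv:1205.1137, 2012.
\bibitem{chiodo} M. Chiodo, ``Finding non-trivial elements and splittings in groups,'' arXiv:1002.2786, 2010.
\bibitem{gammell} J. D. Gammell, T. D. Barfoot, and S. S. Srinivasa, ``Informed sampling for asymptotically optimal path planning,'' \emph{IEEE Trans. Robot.}, vol. 34, 2018.
\bibitem{karaman} S. Karaman and E. Frazzoli, ``Sampling-based algorithms for optimal motion planning,'' \emph{Int. J. Robot. Res.}, vol. 30, 2011.
\bibitem{bh} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{hnn} G. Higman, B. H. Neumann, and H. Neumann, ``Embedding theorems for groups,'' \emph{J. London Math. Soc.}, vol. 24, 1949.
\bibitem{higman} G. Higman, ``Subgroups of finitely presented groups,'' \emph{Proc. Roy. Soc. A}, vol. 262, 1961.
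\end{thebibliography}

\end{document}
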